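# Online Nonnegative Matrix Factorization with Outliers Can Have Any Continuum as Its Limit Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Tan proved that the dictionaries of their online algorithm for nonnegative matrix factorization with outliers approach the stationary set of the expected loss almost surely. We show that this theorem can be neither strengthened to convergence to a point nor given a rate. For every nonempty compact connected set $X\subset\mathbb R^{F-2}$, we construct a compactly supported data distribution on $\mathbb R_+^F$ under which, from every nonzero initial dictionary, the limit set is almost surely a copy of $X$. All the limit points are global minimizers, and the optimality gap decays more slowly than any prescribed sequence. One atom in three dimensions suffices for non-convergence, whereas one atom always converges in two dimensions, or when the outlier vector is removed. The main tool is an exact realization of smooth potentials as expected losses. We also prove non-convergence for the online dictionary learning algorithm of Mairal, Bach, Ponce and Sapiro.

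## I. Introduction

Online matrix factorization learns a dictionary from a data stream by encoding each new sample and then minimizing a running average of quadratic surrogates. Zhao and Tan [1] developed such an algorithm for nonnegative matrix factorization (NMF) in which each sample also receives a sparse outlier vector. In NMF the dictionary is the object of interest, since its columns are read as parts of the data. It therefore matters whether the dictionary settles down.

### A. Previous Works

For i.i.d. data with compact support, the objective values converge almost surely (a.s.) [1, Theorem 1], and the distance from the dictionary to the *set* of stationary points tends to zero a.s. [1, Theorem 2]. The guarantees for online dictionary learning [2] and its extensions [3], [4] have the same form. Lyu [4] also obtains rates for a first-order stationarity measure.

None of these results says that the dictionaries converge. In [1, Section V-C], Zhao and Tan contrast their theorem with single-point statements made for other formulations [5], [6], note that those proofs do not readily transfer, and regard their own conclusion as nearly as strong. To our knowledge, no example of non-convergence was known for the algorithms of [1] and [2].

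### B. Main Contributions

Successive dictionaries differ by $O(1/t)$ [1, Lemma 2]. Their limit set is therefore a *continuum*, that is, a nonempty compact connected set. Our contributions are as follows.

1. We show that there is no other topological restriction. Every continuum in a Euclidean space, such as a segment, a circle or the Sierpiński carpet, occurs as the limit set. This happens with probability one and from every nonzero initialization, so restarting does not help.
2. We show that the two theorems of [1] admit no rate, even with constants that depend on the distribution and the sample path.
3. We show that the example is minimal, and that with one atom the outlier vector is the cause of the failure.
4. We extend the construction to the algorithm of [2].

### C. Paper Organization

Section II reviews related constructions and Section III states the problem. Section IV presents the main results with proof sketches. Section V treats sparse dictionary learning and Section VI concludes. Complete proofs are in the supplemental material, whose labels begin with "S".

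### D. Notations

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. For an index set $I$, the vector $x_I$ is $x$ with its entries outside $I$ set to zero. "Smooth" means $C^\infty$. The positive constants $c$ and $C$ may change from line to line, and "const" denotes a term that does not depend on the dictionary.

## II. Related Works

### A. Non-convergent Gradient Methods

Gradient flows of smooth functions can have bounded trajectories that do not converge [7]–[9]. Besançon and Le [10] adapt such an example to AdaGrad and gradient descent with a chosen initialization. Kong [11] gives a mini-batch example in which sampling noise carries the iterates across a flat interval. Under Łojasiewicz inequalities and suitable step sizes, stochastic gradient iterates do converge [12], [13].

In these counterexamples the objective is chosen freely. Here the loss is fixed and only the data distribution can be chosen. We also need almost every trajectory to fail, from every start.

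### B. Realization of Landscapes

Embedding a non-convergent gradient flow in a given model is a known strategy for parabolic equations [14]. Czarnecki et al. [15] show that sections of the loss surfaces of large networks approximate arbitrary patterns. Approximation is not enough for our purpose, because arbitrarily small perturbations can destroy a continuum of minimizers. Our realization is exact and comes with control of the entire landscape. One step of our stochastic analysis uses anti-concentration of the noise, in the manner of Pemantle [16].

## III. Problem Formulation

We consider the model of [1] with one atom ($K=1$). The dictionary is a vector $w$ in $\mathcal C=\{w\in\mathbb R_+^F:\|w\|\le1\}$. For $\lambda>0$, $M\in(0,\infty]$ and $\nu\ge0$, let

$$\ell(v,w)=\min_{h\ge0,\ \|r\|_\infty\le M}\ \tfrac12\|v-hw-r\|^2+\lambda\|r\|_1+\tfrac\nu2h^2,\qquad f(w)=\mathbb E_{v\sim\mathbb P}\,\ell(v,w).\tag{1}$$

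The samples $v_t$ are i.i.d. with law $\mathbb P$ and generate the filtration $(\mathcal F_t)$. At time $t$, the algorithm computes a minimizer $(h_t,r_t)$ of (1) at $(v_t,w_{t-1})$, with ties broken by a fixed measurable rule. Starting from $a_0=0$ and $b_0=0$, it sets

$$a_t=(1-\omega_t)a_{t-1}+\omega_th_t^2,\quad b_t=(1-\omega_t)b_{t-1}+\omega_th_t(v_t-r_t),\quad w_t=\operatorname*{arg\,min}_{w\in\mathcal C}\ \tfrac{a_t}2\|w\|^2-b_t^Tw.\tag{2}$$

Algorithm 1 of [1] is the case $\omega_t=1/t$ and $\nu=0$. We call weights $\omega_t\in(0,1]$ *admissible* if $\omega_1=1$ and $ct^{-\beta}\le\omega_t\le Ct^{-\beta}$ for some $\beta\in(1/2,1]$.

## IV. Convergence Analyses

### A. Preliminaries

For one atom, the assumptions of [1] read as follows.

**Assumptions.**

1. $\mathbb P$ has compact support.
2. The objective in (1) is strongly convex in $(h,r)$, uniformly in $(v,w)$.
3. $a_t\ge c$ for all $t\ge1$.

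*Remark 1.* Assumption 2 holds exactly when $\nu>0$, and [1] proposes small Tikhonov terms to enforce it. We treat both $\nu=0$, the algorithm as printed, and small $\nu>0$, where all three assumptions can hold.

Rescaling $v,h,r$ and $M$, we take $\lambda=1$ unless stated otherwise. Minimizing over $r$ in (1) leaves $\sum_j\Psi(v_j-hw_j)+\nu h^2/2$, where $|x|-\frac12\le\Psi(x)\le x^2/2$. The derivative $\psi=\Psi'$ is odd, nondecreasing, and equal to the identity on $[-1,1]$. The optimal residual $e=v-hw-r$ satisfies

$$e=\psi(v-hw),\qquad w^Te=\nu h\ \text{ if }h>0.\tag{3}$$

If $v$ has positive entries and $w\neq0$, then $h>0$.

Put $d=F-1$. Let $w_*$ be the unit vector proportional to $(d-\frac12,1,\dots,1)$, and identify $w_*^\perp$ with $\mathbb R^d$. We use the stereographic chart

$$w(z)=\frac{(1-\|z\|^2)w_*+2z}{1+\|z\|^2},\qquad \mathcal Z=\{z:w(z)\ge0\}\subset\{\|z\|<1\}.$$

Its Jacobian $J$ satisfies $J^TJ=4(1+\|z\|^2)^{-2}I$ and $Jz=(w^Tw_*)w-w_*$.

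Let $\partial\ell(v,z)$ be the set of vectors $-hJ^Te$ over all optimal codes at $(v,w(z))$. These are gradients of smooth majorants that touch $\ell(v,w(\cdot))$ at $z$. Hence the set reduces to the gradient at interior points of differentiability. For a finite measure $P$, define

$$D(v,z)=\min_{G\in\partial\ell(v,z)}G^Tz,\qquad D_P(z)=\int D(v,z)\,dP(v).$$

When $D_{\mathbb P}(z)>0$, the mean update moves toward $w_*$. The optimal codes are locally bounded and have a closed graph. Thus $D$ is locally bounded and lower semicontinuous in $(v,z,\nu)$, and $D_P$ is lower semicontinuous for positive compactly supported $P$.

**Definition 1.** A smooth $\Phi:\mathbb R^d\to\mathbb R$ is *confining* if $u^T\nabla\Phi(u)>0$ for $\|u\|\ge1$. A bounded adapted process $(u_t)$ is a *stochastic descent* of $\Phi$ if, for some $\beta\in(1/2,1]$, a.s. for all large $t$,

$$u_t=u_{t-1}-\gamma_t(g_t+\zeta_t)+O(t^{-2\beta}),$$

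where the following hold.

- $\gamma_t$ and $g_t$ are predictable, and $ct^{-\beta}\le\gamma_t\le Ct^{-\beta}$.
- $g_t$ and $\zeta_t$ are uniformly bounded, and $\mathbb E[\zeta_t|\mathcal F_{t-1}]=0$.
- If $\|u_{t-1}\|\ge1$, then $g_t^Tu_{t-1}\ge c$.
- If $\|u_{t-1}\|\le2$, then $g_t=\nabla\Phi(u_{t-1})$ and $\mathbb E[\zeta_t\zeta_t^T|\mathcal F_{t-1}]\succeq cI$.

### B. Main Results and Key Lemmas

**Theorem 1** (Every continuum is a limit set)**.** *Let $F\ge3$, $\lambda>0$ and $M\in(0,\infty]$. There is $\nu_0>0$ with the following property. Let $\nu\in[0,\nu_0]$, let $X\subset\mathbb R^{F-2}$ be a continuum, and let $\rho_t>0$ tend to zero. Then there are a distribution $\mathbb P$ with compact support in $(0,\infty)^F$ and a smooth embedding $\iota$ of $\mathbb R^{F-2}$ in the unit sphere such that, for every $w_0\in\mathcal C\setminus\{0\}$ and all admissible weights, a.s.:*

1. *the limit set of $w_t/\|w_t\|$ is $\iota(X)$;*
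2. *$\|w_t\|$ is nondecreasing, and eventually equals $1$ if $\nu>0$ or $\|w_0\|=1$;*
3. *every point of $\iota(X)$ minimizes $f$ over $\mathcal C$;*
4. *$(f(w_t)-\min_{\mathcal C}f)/\rho_t\to\infty$.*

*Assumptions 1 and 3 hold, and so does Assumption 2 if $\nu>0$.*

*Proof Sketch.* By Lemma 1, the algorithm is a stochastic gradient method on the sphere. Lemma 3 supplies a potential all of whose stochastic descents trace out $X$, and Lemma 2 turns this potential into a data distribution. ∎

**Theorem 2** (Minimality)**.** *Let $\nu>0$ and $\|w_0\|=1$, let the weights be admissible, and let the data be nonnegative and satisfy Assumptions 1 and 3. If $F\le2$, or if the outlier vector is removed ($M=0$), then $w_t$ converges a.s.*

*Proof Sketch.* For $F=2$ the dictionary is an angle, and summable noise cannot carry it repeatedly against the drift. For $M=0$ the loss is a Rayleigh quotient, and the drift along the limiting eigenspace is summable. ∎

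**Lemma 1** (Reduction)**.** *Let $\mathbb P$ have compact support in $(0,\infty)^F$, and let $w_0\ne0$. Then Assumption 3 and item 2 of Theorem 1 hold. Writing $w_t/\|w_t\|=w(z_t)$, for all large $t$ we have*

$$z_t=z_{t-1}-\gamma_tG_t+O(\omega_t^2),\qquad G_t\in\partial\ell(v_t,z_{t-1}),$$

*with $\gamma_t$ predictable and $c\omega_t\le\gamma_t\le C\omega_t$.*

**Lemma 2** (Exact realization)**.** *Let $F\ge3$ and let $\nu\ge0$ be small enough. There is $\eta>0$ such that, for every confining $\Phi$, there are $\varepsilon>0$ and a distribution $\mathbb P$ with compact support in $(0,\infty)^F$ satisfying:*

- *(a) $f(w(\eta u))=\mathrm{const}+\varepsilon\Phi(u)$ for $\|u\|\le2$;*
- *(b) $D_{\mathbb P}(z)\ge c$ for all $z\in\mathcal Z$ with $\|z\|\ge\eta$;*
- *(c) for $\|z\|\le2\eta$, the gradient $\nabla_z\ell(v,w(z))$ exists and its covariance is at least $cI$.*

*Proof Sketch.* We use two kinds of samples. Finitely many *background* samples push every dictionary toward $w_*$, while their losses cancel to second order at $w_*$. A *probe* sample has one coordinate that, near $w_*$, is flagged as an outlier exactly when the dictionary lies in a small ball. Mixtures of probes act by convolution, which can be inverted explicitly. A separation argument shows that a positive mixture of small mass makes the loss exactly constant near $w_*$. A second, smaller mixture then adds $\Phi$. ∎

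**Lemma 3** (A potential for each continuum)**.** *Let $X\subset\{x\in\mathbb R^{d-1}:\|x\|\le1/4\}$ be a continuum and let $\rho_t>0$ tend to zero. There is a confining $\Phi\ge0$ whose zero set and critical set both equal $\{(x,0):\|x\|\le1/2\}$, such that every stochastic descent of $\Phi$ a.s. has limit set $X\times\{0\}$ and satisfies $\Phi(u_t)/\rho_t\to\infty$.*

*Proof Sketch.* The last coordinate serves as a clock. It decreases to zero through infinitely many layers, and in the $n$-th layer the other coordinates are drawn to a point $q_n\in X$. Anti-concentration shows that the noise a.s. does not stop the clock. ∎

### C. Discussions

For $\nu>0$, the stationary points in Theorem 1 are the global minimizers and the origin (Section S-6). Since $f$ is Lipschitz, the distance to the stationary set, divided by $\rho_t$, also tends to infinity. So neither theorem of [1] has a rate. This is consistent with [4], which bounds a gradient-type measure.

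Theorem 1 also holds for mini-batches of any fixed size. Lemma 1 is unchanged apart from averaging, and the covariance in Lemma 2 is divided by the batch size.

Our distributions are specially designed, and we do not claim that non-convergence is generic. Slow progress, however, occurs even on the simplest data, with the penalty and the initialization used in [1].

**Proposition 1.** *Let $\lambda=1/\sqrt F$, $M=\infty$, $\nu=0$ and $\omega_t=1/t$. Let every sample be the all-ones vector $\mathbf 1$, and let $w_0$ be the projection onto $\mathcal C$ of a uniform point of $[0,1]^F$. With probability tending to one as $F\to\infty$, for all $t\ge1$,*

$$\angle(w_t,\mathbf 1)\ge\frac12-\frac{2\,(1+\log(9Ft))}{\sqrt F}.$$

Thus $\exp(\Omega(\sqrt F))$ samples are needed to learn one noiseless image. Without the outlier vector, one sample suffices.

## V. Extensions

Now remove the outlier vector and use the Lasso loss $\ell(v,w)=\min_h\frac12\|v-hw\|^2+\lambda|h|$. Without sign constraints, (2) becomes the algorithm of [2] with one atom. With $h\ge0$ and $w\ge0$, it is nonnegative sparse coding. In both cases we keep $w_t=w_{t-1}$ while $a_t=0$.

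**Theorem 3.** *Let $F\ge3$ and $\lambda>0$, and let $X$ and $\rho_t$ be as in Theorem 1. Let $\mathcal K$ be a closed spherical cap centered at $w_*$ inside the open positive orthant. There are a smooth embedding $\iota$ and a distribution with bounded density and compact support in the cone over $\mathcal K$ such that the following holds in both versions. For every $w_0\in\mathcal K$ and all admissible weights, a.s. the limit set of $w_t$ is $\iota(X)$, $\liminf a_t>0$, and $(f(w_t)-\lim_sf(w_s))/\rho_t\to\infty$.*

This covers the common initialization by a normalized training sample. The codes are unique, and along almost every path the surrogates are eventually uniformly strongly convex. In this sense the set-valued conclusion of [2] is also the best possible.

## VI. Conclusion and Future Work

Up to homeomorphism, the limit sets of online NMF with outliers are exactly the continua of Euclidean spaces, and the approach to them can be arbitrarily slow. A theorem giving convergence to a point must therefore assume more about the data than compact support. We leave open whether non-convergence occurs in plain online NMF, with neither outliers nor a Lasso penalty, when $K\ge2$. It would also be interesting to know whether the data in Theorem 1 can have a smooth density.

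---

# Supplemental Material

## S-1. Proof of Lemma 1

Let $v_{\min}>0$ bound the entries of the data from below, and suppose $\|w\|\ge\|w_0\|$. If $h\le v_{\min}/2$, then $w^T\psi(v-hw)\ge\|w_0\|\min\{1,v_{\min}/2\}$. By (3), optimal codes therefore satisfy $h\ge c$. They satisfy $h\le C$ by the coercivity of $\Psi$.

If $r_j>0$, then $e_j\ge1$ and $v_j-r_j=hw_j+e_j>0$. Hence $v-r$ has positive entries, and $w_t=b_t/\max\{a_t,\|b_t\|\}$.

Put $n_t=\|w_t\|$ and $\hat w_t=w_t/n_t$. Then $b_{t-1}=\|b_{t-1}\|\hat w_{t-1}$ and $\|b_{t-1}\|\ge n_{t-1}a_{t-1}$. Since $v_t-r_t=h_tw_{t-1}+e_t$, (3) gives

$$\|b_t\|\ge\hat w_{t-1}^Tb_t\ge n_{t-1}a_t+\nu\omega_th_t^2 .$$

By induction, $n_t\ge n_{t-1}$ and $c\le a_t,\|b_t\|\le C$. Moreover $n_t\ge\min\{1,n_{t-1}+c\nu\omega_t\}$, which proves item 2 because $\sum\omega_t=\infty$.

Normalizing $b_t=b_{t-1}+O(\omega_t)$ gives

$$\hat w_t=\hat w_{t-1}+\frac{\omega_th_t}{\|b_{t-1}\|}(I-\hat w_{t-1}\hat w_{t-1}^T)e_t+O(\omega_t^2).\tag{S-1}$$

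If $\nu=0$ or $n_{t-1}=1$, then $(n_{t-1}h_t,r_t)$ is an optimal code at $\hat w_{t-1}$. In the chart, (S-1) is then the claimed recursion with $\gamma_t=\omega_t(1+\|z_{t-1}\|^2)^2/(4n_{t-1}\|b_{t-1}\|)$. ∎

## S-2. Background Samples

A *pattern* is a vector $e\perp w_*$ with $\|e\|_\infty\le1$ whose inlier set $I=\{i:|e_i|<1\}$ is nonempty. Let $O$ be the complement of $I$. For large $H$ and small $\nu,\delta\ge0$, define the positive vector

$$v_e(\nu,\delta)=Hw_*+e+\nu H\frac{(w_*)_I}{\|(w_*)_I\|^2}+\delta e_O .$$

Its optimal code at $w_*$ is $(h,r)=(H,\delta e_O)$.

**Lemma S-1.** *Let $\nu=0$ and let $e$ be a pattern. For every large $H$ there is $c>0$ such that $D(Hw_*+e,z)+D(Hw_*-e,z)\ge c\|z\|^2$ on $\mathcal Z$.*

*Proof.* Let $w=w(z)$ make the angle $\theta$ with $w_*$, so that $\sin\theta\ge\|z\|$. Let $h_\pm$ and $e_\pm$ be optimal coefficients and residuals for $Hw_*\pm e$. Put $\Delta_\pm=Hw_*-h_\pm w$. Then $e_\pm=\psi(\pm e+\Delta_\pm)$, $e_\pm\perp w$ and $\|\Delta_\pm\|\ge H\sin\theta$. We must bound from below

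$$S=\sum_\pm h_\pm e_\pm^Tw_*=\frac1H\sum_\pm h_\pm e_\pm^T\Delta_\pm .$$

Suppose first that $H\sin\theta\ge F^{3/2}$. Each coordinate contributes at least $-1$ to $e_\pm^T\Delta_\pm$. Some coordinate has $|\Delta_{\pm,j}|\ge F$ and contributes at least $F$. So $e_\pm^T\Delta_\pm\ge1$, and $S\ge c$ because $h_\pm$ is bounded below.

Now suppose that $H\sin\theta\le F^{3/2}$. In this case all constants are independent of $H$. Comparison with the coefficient $h=H$ shows that the optimal losses are at most $C$. Hence $\bar\Delta:=\max_\pm\|\Delta_\pm\|\le C$, $|h_\pm-H|\le C$ and $|h_+-h_-|\le2\bar\Delta$. With $T_\pm=(e_\pm\mp e)^T\Delta_\pm$,

$$HS=h_+T_++h_-T_--(h_+^2-h_-^2)\,e^Tw .$$

Since $|e^Tw|\le\sqrt F\sin\theta\le\sqrt F\bar\Delta/H$, the last term is $O(\bar\Delta^2)$.

Every coordinate contributes nonnegatively to $T_\pm$, because $\psi$ is monotone and $\psi(\pm e)=\pm e$. A coordinate $i\in I$ contributes at least $c(\Delta_{+,i}^2+\Delta_{-,i}^2)$ to $T_++T_-$. This is at least $c\|\Delta_+-\Delta_-\|^2$, since $\Delta_+-\Delta_-$ is parallel to $w$ and $w_i\ge w_{*,i}/2$ for large $H$. A coordinate with $e_j\ge0$ contributes at least $c[(\Delta_{+,j})_-^2+(\Delta_{-,j})_+^2]$, and

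$$|\Delta_{\pm,j}|\le(\Delta_{+,j})_-+(\Delta_{-,j})_++\|\Delta_+-\Delta_-\| .$$

The case $e_j<0$ is symmetric. Thus $T_++T_-\ge c\bar\Delta^2$, and $S\ge(c/2-C/H)\bar\Delta^2$. Finally $\bar\Delta\ge H\|z\|$. ∎

Freezing the signs of the outliers gives the function

$$g_{e,\nu}(z)=\min_{h\in\mathbb R}\ \tfrac12\|(v_e(\nu,0)-hw(z))_I\|^2-h\,e_O^Tw(z)+\tfrac\nu2h^2,$$

which is smooth in $(z,\nu)$ near $(0,0)$.

**Lemma S-2.** *For small $\|z\|$, $\nu$ and $\delta$,*

$$\ell(v_e(\nu,\delta),w(z))=\mathrm{const}+g_{e,\nu}(z)+\Omega_{e,\nu,\delta}(z),$$

*where $\Omega=\Omega_{e,\nu,\delta}$ is $C^1$ and satisfies:*

- *(a) $0\le\Omega\le C\|z\|^2$, and $\Omega=0$ if $C\|z\|\le\delta$;*
- *(b) $z^T\nabla\Omega\ge2\Omega-C\|z\|^3$, and $z^T\nabla\Omega\ge0$ if $C\|z\|^2\le\delta$;*
- *(c) $|\Omega-\Omega_{e,0,0}|\le C(\nu\|z\|+\delta)\|z\|$.*

*Proof.* Minimize the objective in (1) over $h\in\mathbb R$ and over $r$ supported on $O$ with $\varrho_j:=e_jr_j\ge0$. This is a strictly convex quadratic program whose solution is close to $(H,0)$. Its residual is close to $e$, so the solution also satisfies the optimality conditions of (1). Eliminating $h$ and completing the square gives the decomposition, with

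$$\Omega=\min_{\varrho\ge0}\ \tfrac12(\varrho-\hat\varrho)^TA(\varrho-\hat\varrho),\qquad\hat\varrho=\delta\mathbf 1+\sigma(z,\nu).$$

Here $A=A(z,\nu)\succ0$ and $\sigma$ are smooth, and $\sigma(0,\nu)=0$.

The choices $\varrho=\delta\mathbf 1$ and $\varrho=\hat\varrho$ give (a). For (c), note that $\sqrt\Omega$ is $O(\|z\|)$ and Lipschitz in $\hat\varrho$, while $\hat\varrho$ changes by $O(\nu\|z\|+\delta)$ and $A$ by $O(\nu)$.

For (b), let $\varrho^*$ be the minimizer and put $\pi=A(\varrho^*-\hat\varrho)$. Then $\pi\ge0$, $\pi^T\varrho^*=0$ and $\|\pi\|_1\le C\|z\|$. The derivative of $\sigma$ in the direction $z$ is $\hat\varrho-\delta\mathbf 1+O(\|z\|^2)$. By Danskin's theorem,

$$z^T\nabla\Omega=-\pi^T(\hat\varrho-\delta\mathbf 1)+O(\|z\|^2\|\pi\|_1)\ge2\Omega+(\delta-C\|z\|^2)\|\pi\|_1 .\qquad∎$$

The *$k$-jet* of a function means its Taylor polynomial of degree $k$ at $w_*$, without the constant term.

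**Lemma S-3.** *Let $F\ge3$. There is a finite set of patterns $\mathcal E=-\mathcal E$ spanning $w_*^\perp$ such that, for all large $H$:*

- *the 2-jets of the $g_{e,0}$, $e\in\mathcal E$, span all 2-jets;*
- *there are weights $p_e^0=p_{-e}^0>0$ for which $\sum_ep_e^0g_{e,0}$ has zero 2-jet.*

*Proof.* For $\nu=0$ the minimum defining $g_{e,0}$ is invariant under scaling of $w$. We may therefore put $w=w_*+u$ with $u\perp w_*$. With $h=H+\tau$, the expression to be minimized is, to second order in $(u,\tau)$,

$$\mathrm{const}-(H+\tau)e^Tu+\tfrac12\|(Hu+\tau w_*)_I\|^2 .$$

So $g_{e,0}$ has linear part $-He^Tu$, and $g_{e,0}+g_{-e,0}$ has 2-jet

$$H^2\Big(\|u_I\|^2-\frac{(w_*^Tu_I)^2}{\|(w_*)_I\|^2}\Big)-\frac{(e^Tu)^2}{\|(w_*)_I\|^2}.\tag{S-2}$$

The bracket vanishes if $|I|=1$. If $I=\{i,k\}$, it is a positive multiple of $L_{ik}=(u_i/w_{*,i}-u_k/w_{*,k})^2$.

The differences $u_i/w_{*,i}-u_1/w_{*,1}$, $i\ge2$, are coordinates on $w_*^\perp$. Hence the $L_{ik}$, $i<k$, form a basis of the quadratic forms on $w_*^\perp$. Since $e\perp w_*$,

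$$(e^Tu)^2=-\sum_{i<k}e_ie_kw_{*,i}w_{*,k}L_{ik}.\tag{S-3}$$

We use two types of patterns with $|I|=1$.

- The first type is $(-\mathbf 1^Ts/(d-\frac12),\,s)$ for nonconstant $s\in\{\pm1\}^d$, with $I=\{1\}$. Summed over $s$, the product $e_ie_k$ gives $-2$ for $2\le i<k$. By symmetry, it gives a nonpositive number for $i=1$.
- The second type, one for each $i\ge2$, has first entry $1$, $i$-th entry $-\frac12$ and all other entries $-1$. It has $I=\{i\}$ and $e_1e_k<0$ for all $k\ge2$.

Give weight $\alpha_e=1$ to the first type and a small positive weight $\alpha_e$ to the second. By (S-3), all coordinates of $Q_0=\sum\alpha_e(e^Tu)^2$ in the basis $(L_{ik})$ are positive. In particular $Q_0$ is positive definite, so these patterns span $w_*^\perp$. By (S-2), $-Q_0$ is a positive combination of their paired jets.

For each $i<k$, take one of these patterns with $I=\{i\}$, move $e_k$ slightly toward zero, and adjust $e_i$ to keep $e\perp w_*$. This gives a pattern with $I=\{i,k\}$. As $H\to\infty$, the forms (S-2) of these new patterns, divided by $H^2$, tend to positive multiples of the $L_{ik}$. For large $H$ they are thus a basis in which $Q_0$ has positive coordinates.

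Let $\mathcal E$ consist of all these patterns and their negatives. Adding the representations of $Q_0$ and $-Q_0$ gives $p^0$. The paired jets span the quadratic forms and the linear parts span the linear forms, which proves the spanning claim. ∎

We fix $H$ so large that Lemmas S-1 and S-3 apply. Let $P^0$ put mass $p_e^0$ at $v_e(0,0)$. For $\nu=0$ and some $c_0>0$,

$$D_{P^0}(z)\ge c_0\|z\|^2\ \text{ on }\mathcal Z,\qquad 2\sum_ep_e^0\,\Omega_{e,0,0}(z)\ge c_0\|z\|^2-C\|z\|^3\ \text{ near }0.\tag{S-4}$$

The second bound follows by integrating the first along rays and using the zero 2-jet.

## S-3. Probe Samples

Near $w_*$ we also use the chart $\xi=(w_2,\dots,w_F)/w_1$. The point $w_*$ becomes $\xi_*=\mathbf 1/(d-\frac12)$, and $\|\xi_*\|<1$ because $d\ge2$. For $(m,s)$ near $(\xi_*,0)$ and small $\nu$, define the positive vector

$$v(m,s)=\kappa(1+\nu)\,\big(1-\|m\|^2+s,\ 2m\big),\qquad\kappa=\frac1{1-(1+\nu)(1-\|m\|^2+s)} .$$

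Note that $v_1+1=\kappa$. With $r=0$ and $\|w\|=1$, the best coefficient is $h=w^Tv/(1+\nu)$, and a direct computation gives

$$hw_1-v_1-1=\kappa\,\frac{s-\|\xi-m\|^2}{1+\|\xi\|^2}.$$

At $\nu=s=0$ and $\xi=m=\xi_*$, the first residual is $-1$ and every other residual is $(d-\frac12)/d\in(0,1)$. Nearby, only the first coordinate can therefore be an outlier, and its sign is negative.

Eliminating $h$ from (1) leaves $\frac12(v-r)^TQ(v-r)+\|r\|_1$, where $Q=I-ww^T/(1+\nu)$. Minimizing over $r_1\le0$, we obtain

$$\kappa^{-2}\ell(v(m,s),w)=\frac{v^TQv}{2\kappa^2}-\varpi(\xi)\,(s-\|\xi-m\|^2)_+^2,\qquad\varpi=\frac1{2Q_{11}(1+\|\xi\|^2)^2}>0.\tag{S-5}$$

The first term is smooth in $\xi$, and is a polynomial of degree at most four in $(m,s)$.

Fix $R>0$ so small that (S-5) holds for $\nu\le R$, $\|\xi-\xi_*\|\le R$ and $(m,s)$ in

$$\Pi=\{\|m-\xi_*\|\le3R,\ 0\le s\le2R^2\}.$$

For a measure $\mu$ on $\Pi$ with total variation $\|\mu\|$, let $\mathcal R\mu$ be the integral of (S-5). It is the loss of the image of $\kappa^{-2}\mu$ under $v(\cdot,\cdot)$, which we call the *probe measure* of $\mu$. Its gradient is $C\|\mu\|$-Lipschitz. Let $\Lambda$ be Lebesgue measure on $\Pi$, and put $N=d+3$.

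**Lemma S-4.** *There is a continuous function $k$ on $[0,2R^2]$ such that, for every smooth $\phi$ supported in a ball $B\subset\mathbb R^d$ of radius $R/2$ and every $\xi\in B$,*

$$\iint(s-\|\xi-m\|^2)_+^2\,k(s)\,\Delta^N\phi(m)\,dm\,ds=\phi(\xi).$$

*Proof.* The iterated Laplacian $\Delta^N$ has the fundamental solution $E(\|\xi\|^2)$, where $E(t)$ is a multiple of $t^{N-d/2}$ for odd $d$ and of $t^{N-d/2}\log t$ for even $d$ [17]. Since $N-d/2>3$, $E$ is $C^3$ on $[0,\infty)$.

Multiply $E$ by a smooth cutoff to obtain $E_0$, equal to $E$ on $[0,R^2]$ and zero beyond $2R^2$. Integration by parts gives $E_0(t)=\int(s-t)_+^2k(s)\,ds$ with $k=-E_0'''/2$. For $\xi,m\in B$ we have $\|\xi-m\|\le R$. The double integral is therefore $\int E(\|\xi-m\|^2)\Delta^N\phi(m)\,dm=\phi(\xi)$. ∎

Take $B$ centered at $\xi_*$, and let $\mu_\phi$ be the signed measure with the bounded density $-k(s)\Delta^N(\phi/\varpi)(m)$. It annihilates polynomials of degree four in $m$, by integration by parts. Hence

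$$\mathcal R\mu_\phi=\phi\quad\text{on }B.\tag{S-6}$$

To use these signed measures, we need a positive measure that dominates small multiples of them and has a constant loss.

**Lemma S-5.** *For every $\epsilon>0$ and all sufficiently small $\nu\ge0$, there are weights $p$ with $\|p-p^0\|_\infty<\epsilon$ and a measure $\mu\ge c\Lambda$ with $\|\mu\|<3\epsilon$ such that $\sum_ep_eg_{e,\nu}+\mathcal R\mu$ is constant near $w_*$.*

*Proof.* Consider the functions $\sum p_eg_{e,\nu}+\mathcal R\mu$ with $\|p-p^0\|_\infty<\epsilon$, $\mu\ge0$, $\|\mu\|<\epsilon$ and $\mathcal R\mu$ smooth near $\xi_*$. Their $2N$-jets form a convex set $\mathcal S$ in a finite-dimensional space. We claim that $0$ is an interior point of $\mathcal S$. Otherwise some nonzero linear functional $T$ is nonnegative on $\mathcal S$. Let $j$ be the highest order of derivative that $T$ involves.

Suppose $j\le2$. By Lemma S-3, at $\nu=0$ the linear map from $p$ to the 2-jet of $\sum p_eg_{e,\nu}$ is onto and vanishes at $p^0$. For small $\nu$ it is still onto, and vanishes at some $p$ with $\|p-p^0\|_\infty<\epsilon$. The 2-jets of $\mathcal S$ then cover a neighborhood of zero, which forces $T=0$.

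Suppose $j\ge3$. Choose a unit vector $n$ at which the order-$j$ symbol of $T$ is nonzero. Put $m=\xi_*-Rn$ and $\tau(\xi)=\|\xi-m\|^2-R^2$. Then $\tau(\xi_*)=0$ and $\nabla\tau(\xi_*)=2Rn$, so $\vartheta:=T(\varpi\tau^j)\ne0$. If $j=3$, we arrange $\vartheta<0$ by the choice of the sign of $n$. In all cases there is then a smooth $\chi\ge0$ supported in $[-1,1]$ with $\int\chi<\epsilon$ and $\vartheta\chi^{(j-3)}(0)<0$.

For small $l>0$, let $\mu_l$ be carried by $\{m\}\times[0,2R^2]$ with density $l^{-1}\chi((s-R^2)/l)$. The second term of (S-5) integrates to $-\varpi\,l^2\,Y(\tau/l)$, where $Y(x)=\int(y-x)_+^2\chi(y)\,dy$ is smooth and $Y'''=-2\chi$. Expanding $Y$ at zero gives

$$T(\mathcal R\mu_l)=\frac2{j!}\,\vartheta\,\chi^{(j-3)}(0)\,l^{2-j}+O(l^{3-j})\to-\infty\qquad(l\to0).$$

This contradicts $T\ge0$ on $\mathcal S$ and proves the claim.

The function $\mathcal R\Lambda$ is smooth near $\xi_*$, because $\int(s-\|\xi-m\|^2)_+^2\,dm$ does not depend on $\xi$ there. By the claim, for small $\alpha>0$ with $\alpha\|\Lambda\|<\epsilon$, there are $p$ and $\mu'$ as above for which

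$$\sum_ep_eg_{e,\nu}+\mathcal R(\mu'+\alpha\Lambda)$$

has zero $2N$-jet. Subtract its value at $\xi_*$ and multiply by a smooth cutoff at scale $l$. The result $\phi$ has $C^{2N}$ norm $O(l)$, so $|\mu_\phi|\le\alpha\Lambda/2$ for small $l$. By (S-6), $\mu=\mu'+\alpha\Lambda-\mu_\phi$ has the required properties. ∎

## S-4. Proof of Lemma 2

Let $p$ and $\mu$ come from Lemma S-5, with $\epsilon<\min_ep_e^0$ and $\nu,\delta\le\epsilon$. Let $P$ be the sum of the probe measure of $\mu$ and of masses $p_e$ at $v_e(\nu,\delta)$. Near $z=0$ its loss is

$$\mathrm{const}+g+\sum_ep_e\Omega_{e,\nu,\delta},\qquad g=\sum_ep_eg_{e,\nu}+\mathcal R\mu .$$

On a small ball $\|z\|\le r_0$, the Hessian of $\sum p_eg_{e,\nu}$ is $O(r_0+\epsilon)$ by Lemma S-3, and $\nabla\mathcal R\mu$ is $C\epsilon$-Lipschitz. Since $\nabla g(0)=0$, we get $\|\nabla g(z)\|\le C(r_0+\epsilon)\|z\|$. Together with Lemma S-2 and (S-4), this gives

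$$D_P(z)\ge\big(c_0-C(r_0+\epsilon)\big)\|z\|^2-C\delta\|z\|\qquad(\|z\|\le r_0),\tag{S-7}$$

with $C$ independent of $r_0,\epsilon,\nu$ and $\delta$. We choose the parameters in the following order.

1. Fix $r_0$ with $Cr_0\le c_0/4$.
2. Fix $\epsilon$ so small that $C\epsilon\le c_0/4$ and every such $P$ has $D_P>0$ on $\mathcal Z\cap\{\|z\|\ge r_0\}$. This is possible by (S-4), the lower semicontinuity of $D$ and compactness, since the probes contribute $O(\epsilon)$. By (S-7), $D_P>0$ for $\|z\|\ge L\delta$, where $L=4C/c_0$.
3. Fix any $\nu\le\epsilon$ that is small enough for Lemma S-5, and fix the resulting $p$ and $\mu$.
4. Fix $\delta>0$ so small that the ball $\|z\|\le2L\delta$ lies in $B$, and that on this ball $g$ is constant and every $z^T\nabla\Omega_{e,\nu,\delta}$ is nonnegative. The last condition needs only $C(2L\delta)^2\le\delta$.
5. Fix $\eta\le L\delta/2$ so small that every $\Omega_{e,\nu,\delta}$ vanishes on $\|z\|\le2\eta$.

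Given a confining $\Phi$, take a smooth $\phi$ supported in $B$ that equals $\Phi(z/\eta)$ on a neighborhood of $\{\|z\|\le L\delta\}$. Replace $\mu$ by $\mu+\varepsilon\mu_\phi$, which is positive for small $\varepsilon$. Then (S-6) gives (a).

For $\eta\le\|z\|\le L\delta$, the new $D_P$ is at least $\varepsilon u^T\nabla\Phi(u)>0$, where $u=z/\eta$. On the compact set $\mathcal Z\cap\{\|z\|\ge L\delta\}$, the old $D_P$ has a positive minimum and changes by $O(\varepsilon)$. This gives (b).

At $z=0$ and $\nu=0$, the gradients of the $g_{e,\nu}$ are the vectors $-2He$, $e\in\mathcal E$. They affinely span $\mathbb R^d$, and still do for small $\nu$ and $\|z\|$. Taking $\nu$ and $\eta$ small enough in steps 3 and 5 gives (c). Finally, normalize $P$ to a probability measure. ∎

## S-5. Proof of Lemma 3

### A. The Potential

Write $u=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Choose $q_1=0$ and $q_n\in X$ for $n\ge2$, with $\|q_{n+1}-q_n\|\to0$ and limit set $X$. To obtain them, concatenate over $k$ finite chains in $X$ with steps at most $1/k$ that visit a $1/k$-net. Such chains exist because $X$ is connected.

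Put $\epsilon_n=4^{-n^2}$. Choose $T_n\ge1$ with $\rho_t\le\epsilon_{n+1}/n$ for all $t\ge T_n$, and put $\alpha_n=4^{-n}\epsilon_n/(nT_n)$.

Let $S$ be smooth and nondecreasing, equal to $0$ below $1/2$ and to $1$ above $1$. Define $\chi_1(y)=S(4|y|)$ and $\chi_n(y)=S(4^n|y|)-S(4^{n-1}|y|)$ for $n\ge2$. These functions sum to one for $y\neq0$, and $\chi_n=1$ on the *$n$-th layer* $4^{-n}\le|y|\le2\cdot4^{-n}$. Let $\Theta\ge0$ be smooth, convex and radial, and zero exactly on $\|x\|\le1/2$. Set

$$\Phi(x,y)=\sum_n\chi_n(y)U_n(x)+\int_0^{|y|}\sum_n\alpha_n\chi_n+\Theta(x),\qquad U_n(x)=\epsilon_n\big(1+\tfrac12\|x-q_n\|^2\big).$$

Derivatives of order $j$ of the $n$-th terms are locally $O(4^{jn}\epsilon_n)$. So $\Phi$ is smooth, and

$$|\partial_y\Phi|\le C_j|y|^j\quad\text{on }\|u\|\le2,\text{ for every }j.\tag{S-8}$$

Since $U_n\ge U_{n+1}$ everywhere,

$$y\,\partial_y\Phi\ge|y|\sum_n\alpha_n\chi_n(y)>0\qquad(y\ne0).\tag{S-9}$$

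For $y\ne0$ we have $\nabla_x\Phi=b(y)(x-q(y))+\nabla\Theta(x)$. Here $b=\sum\epsilon_n\chi_n$, and $q(y)$ is a convex combination of those $q_n$ with $\chi_n(y)>0$. On the $n$-th layer, $b=\epsilon_n$, $q=q_n$ and $|\partial_y\Phi|=\alpha_n$.

The zero set and the critical set are thus as stated. To check that $\Phi$ is confining, let $\|u\|\ge1$. If $\|x\|>1/2$, then $x^T\nabla_x\Phi>0$. Otherwise $|y|>1/4$, so $q(y)=0$ and $x^T\nabla_x\Phi\ge0$. In both cases (S-9) gives $u^T\nabla\Phi>0$.

### B. The Clock Tends to Zero

Let $(u_t)$ be a stochastic descent of $\Phi$. If $V$ has a locally Lipschitz gradient, the martingale convergence theorem gives

$$V(u_t)-V(u_{t-1})=-\gamma_t\nabla V(u_{t-1})^Tg_t+(\text{terms of an a.s. convergent series}).\tag{S-10}$$

For $V=(\|u\|^2-1)_+^2$ we have $\nabla V^Tg_t\ge c\sqrt V$. Hence $V(u_t)$ converges and $\sum\gamma_t\sqrt{V(u_{t-1})}<\infty$. Since $\sum\gamma_t=\infty$, the limit is zero, and $\|u_t\|\le2$ eventually. The same argument with $V=y^2$ and (S-9) gives $y_t\to0$.

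### C. The Clock Stays Above the Noise

Let $\zeta_t'$ be the last coordinate of $\zeta_t$ if $\|u_{t-1}\|\le2$, and an independent random sign otherwise. Put

$$Z_t=\sum_{i>t}\gamma_i\zeta_i',\qquad\tilde y_t=\sum_{i>t}\gamma_i\,\partial_y\Phi(u_{i-1}),\qquad a=\frac{2\beta-1}4 .$$

Since $y_t\to0$, the second series converges, and

$$y_t-Z_t=\tilde y_t+O(t^{1-2\beta}).\tag{S-11}$$

The series $\sum t^a\gamma_t\zeta_t'$ converges a.s., so $Z_t=o(t^{-a})$ by summation by parts. Therefore $y_t-\tilde y_t=o(t^{-a})$.

Given $\mathcal F_t$, the variable $W=t^{\beta-1/2}Z_t$ has mean zero and variance at least $c$. Its fourth moment is at most $C$ by the Azuma–Hoeffding inequality. Hölder's inequality bounds the conditional means of $W_+$ and $W_-$, which are equal, from below. By the Paley–Zygmund inequality, there is $c_1>0$ such that each of the events $\pm W\ge c_1$ has conditional probability at least $c_1$. So the event

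$$E_t=\{|y_t-Z_t|\ge c_1t^{1/2-\beta}\}$$

satisfies $\Pr(E_t|\mathcal F_t)\ge c_1$. By Lévy's zero–one law, $\bigcup_{t\ge T}E_t$ has probability one for every $T$. Thus $E_t$ occurs infinitely often a.s.

If $|y_t|\le t^{-a}$ for all large $t$, then (S-8) gives $\tilde y_t=O(1/t)$, and (S-11) excludes $E_t$ for all large $t$. Hence a.s. $|y_t|>t^{-a}$ infinitely often, and so $|\tilde y_t|\ge t^{-a}/2$ infinitely often.

For large $t$, this last inequality passes from $t-1$ to $t$:

- If $|\tilde y_{t-1}|\ge t^{-a}$, the increment of $\tilde y$ is $O(t^{-\beta})=o(t^{-a})$.
- Otherwise the increment is $O(t^{-2})$ by (S-8), while the threshold falls by at least $at^{-1-a}/2$.

So $|\tilde y_t|\ge t^{-a}/2$ for all large $t$. Consequently, using (S-9) for the last assertion,

$$y_t/\tilde y_t\to1,\qquad y_t/y_{t-1}\to1,\qquad|\tilde y_t|\text{ is eventually decreasing}.\tag{S-12}$$

### D. The Limit Set and the Rate

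Discard an initial segment so that all the eventual statements above hold, $y_t\neq0$ and $\gamma_t\le1$. For large $n$, let $t_n$ be the first time with $|y_t|<4^{-n}$. Let $s_n-1$ be the last earlier time with $|y_t|>2\cdot4^{-n}$. Then $s_n\to\infty$, and the process is in the $n$-th layer for $s_n\le t<t_n$. By (S-12), $|\tilde y|$ falls by $(1+o(1))4^{-n}$ between $s_n$ and $t_n$. Thus

$$\sum_{s_n<t\le t_n}\gamma_t\ge\frac{4^{-n}}{2\alpha_n}=\frac{nT_n}{2\epsilon_n}.\tag{S-13}$$

In particular $t_n\ge T_n$. If $4^{-n-1}\le|y_t|<4^{-n}$, then $t\ge T_n$ and $\Phi(u_t)\ge\epsilon_{n+1}\ge n\rho_t$. This proves $\Phi(u_t)/\rho_t\to\infty$.

Now put $V_t=\|x_t-q_n\|^2$ and $\Gamma_t=\gamma_tb(y_{t-1})\in[0,1]$. We have $\nabla\Theta(x)^T(x-q_n)\ge0$ and $2(x-q)^T(x-q_n)\ge\|x-q_n\|^2-\|q-q_n\|^2$. Hence

$$V_t\le(1-\Gamma_t)V_{t-1}+\Gamma_t\|q(y_{t-1})-q_n\|^2-2\gamma_t\zeta_t^T(x_{t-1}-q_n)+O(t^{-2\beta}).$$

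The series $\sum\gamma_t\zeta_t$ and $\sum\gamma_t\zeta_t^Tx_{t-1}$ converge. So the sums of the last two terms over subintervals of $(s_n,\infty)$ tend to zero uniformly as $n\to\infty$. Iterating and summing by parts, for $t_n\le t\le t_{n+1}$ we obtain

$$V_t\le C\exp\Big(-\sum_{s_n<i\le t}\Gamma_i\Big)+\max_{s_n\le i<t}\|q(y_i)-q_n\|^2+o(1).$$

The first term is at most $Ce^{-n/2}$ by (S-13). For the indices in the maximum, (S-12) gives $4^{-n-1}\le|y_i|\le4^{1-n}$. So $q(y_i)$ lies in the convex hull of $q_{n-1},q_n,q_{n+1}$, and the second term also tends to zero. Therefore

$$\max_{t_n\le t\le t_{n+1}}\|x_t-q_n\|\to0,$$

and $(x_t)$ has the same limit set $X$ as $(q_n)$. ∎

## S-6. Proof of Theorem 1

Scale $X$ into the ball of radius $1/4$. Take $\Phi$ from Lemma 3 and $\mathbb P$ from Lemma 2, and put $\iota(x)=w(\eta(x,0))$. By Lemmas 1 and 2, $u_t=z_t/\eta$ is a stochastic descent of $\Phi$, with steps $\varepsilon\gamma_t/\eta^2$ and $g_t=(\eta/\varepsilon)\mathbb E[G_t|\mathcal F_{t-1}]$. Items 1 and 2 follow from Lemmas 3 and 1.

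If $\|z\|\ge\eta$, then by Lemma 2(b) a small move toward $z=0$ decreases the majorant of $f$ with frozen codes at a linear rate. Such a move is feasible, so $z$ is neither a minimizer nor stationary. Also $f(nw)\ge f(w)$ for $n\in[0,1]$, with equality if $\nu=0$ and $n>0$. Items 3 and 4 now follow from Lemma 2(a) and Lemma 3.

If $\nu>0$ and $0<\|w\|<1$, then $w^T\nabla f(w)=-\nu\,\mathbb Eh^2<0$, so $w$ is not stationary. This completes the description of the stationary set used in Section IV-C. ∎

## S-7. Proof of Theorem 2

The argument of Section S-1 gives $\|w_t\|=1$ and (S-1). Here Assumption 3 supplies the lower bound on $\|b_t\|\ge a_t$, and steps with $h_t=0$ leave $w_t$ unchanged. Thus $w_t-w_{t-1}$ equals $-\gamma_t$ times the spherical gradient of $f$, plus the terms of an a.s. convergent series, with $c\omega_t\le\gamma_t\le C\omega_t$. The gradient is continuous because the codes are unique.

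The case $F=1$ is trivial. For $F=2$, suppose that the angle of $w_t$ does not converge. Strictly between its lower and upper limits there is an interval on which the derivative of $f$ is either everywhere nonnegative or everywhere nonpositive. This interval is crossed infinitely often in both directions. But the steps and the tails of the series tend to zero, so crossings in one of the two directions are eventually impossible.

For $M=0$, put $\Sigma=\mathbb E[vv^T]/(1+\nu)$ and $\mu_t=w_t^T\Sigma w_t$. On the sphere, $f=\mathrm{const}-\frac12w^T\Sigma w$. As in (S-10), $\mu_t$ converges to some $\mu$, and

$$\sum_t\gamma_{t+1}\|(\Sigma-\mu_tI)w_t\|^2<\infty .$$

Let $P$ be the orthogonal projector onto $\ker(\Sigma-\mu I)$. For large $t$,

$$|\mu-\mu_t|\le C\|(I-P)w_t\|^2\le C\|(\Sigma-\mu_tI)w_t\|^2 .$$

The drift $\gamma_{t+1}(\mu-\mu_t)Pw_t$ of $Pw_t$ is therefore summable, so $Pw_t$ converges. Then $\|(I-P)w_t\|^2=1-\|Pw_t\|^2$ converges too. Its limit is zero, since it is summable against $\gamma_{t+1}$ and $\sum\gamma_t=\infty$. ∎

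## S-8. Proof of Proposition 1

For $U$ uniform on $[0,1]$ we have $\mathbb E|1-\sqrt2U|=\sqrt2-1$ and $\mathbb EU/\sqrt{\mathbb EU^2}=\cos(\pi/6)$. So with probability tending to one, $\|w_0\|=1$, $\angle(w_0,\mathbf 1)\ge1/2$ and $\ell(\mathbf 1,w_0)\le0.45\lambda F$.

All samples coincide, so the averaged surrogate majorizes $\ell(\mathbf 1,\cdot)$ and its minimum value is nonincreasing. Hence $\ell(\mathbf 1,w_t)\le\ell(\mathbf 1,w_0)$. For large $F$ this gives

$$\|\mathbf 1-h_tw_{t-1}\|_1\le0.45F+\lambda F/2\le F/2,$$

and so $\sqrt F/2\le h_t\le3F/2$.

Put $A_t=\sum_{i\le t}h_i^2$. The vector $tb_t$ has component at least $A_t$ along $w_{t-1}$. Its orthogonal component is $h_te_t$, where $\|e_t\|\le\lambda\sqrt F=1$. Therefore

$$\angle(w_t,w_0)\le\sum_{i\le t}\frac{h_i}{A_i}\le\frac2{\sqrt F}\sum_{i\le t}\frac{h_i^2}{A_i}\le\frac2{\sqrt F}\Big(1+\log\frac{A_t}{A_1}\Big),$$

and $A_t/A_1\le9Ft$. ∎

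## S-9. Proof of Theorem 3

Take $\lambda=1$, and let $\mathcal K$ have angular radius $\theta_1$. For $w\in\mathcal K$ and $v$ in the cone over $\mathcal K$, both versions have

$$h=(w^Tv-1)_+,\qquad\ell=\tfrac12\|v\|^2-\tfrac12h^2 .$$

The cone is convex and $w^T(hv)\ge h^2$. By induction, $\|b_t\|\ge a_t$ and $w_t\in\mathcal K$.

*Background.* For small $\eta$, put $\theta_0=2\arctan(2\eta)\le\theta_1/2$. Let $P^0$ be Lebesgue measure on

$$\mathcal V=\{v:\ v/\|v\|\in\mathcal K,\ \ 1\le\|v\|\le1/\cos(\theta_1-\theta_0)\}.$$

A sample has $h>0$ only if its angle to $w$ is less than $\theta_1-\theta_0$. By rotation invariance, the loss of $P^0$ is constant for $\theta:=\angle(w,w_*)\le\theta_0$, that is, for $\|z\|\le2\eta$.

For $\theta_0<\theta\le\theta_1$, write $w_*=w\cos\theta+n\sin\theta$ with $n$ a unit vector orthogonal to $w$. Then

$$D_{P^0}=\sin\theta\int_{\mathcal V}h\,n^Tv\,dv .$$

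Reflection in $n^\perp$ preserves $h$ and maps $\mathcal V\cap\{n^Tv<0\}$ into $\mathcal V$, so the integral is nonnegative. For $\theta_1-\theta<\alpha<\theta_1-\theta_0$, the direction $w\cos\alpha+n\sin\alpha$ is interior to $\mathcal K$ and carries samples with $h>0$, while its mirror image is outside $\mathcal K$. Hence $D_{P^0}>0$.

*Probes.* For $m\perp w_*$, put $\kappa=2/(1+\|m\|^2-s)$ and $v(m,s)=\kappa(w_*+m)-w_*$. Then

$$\|v\|^2=1+\kappa^2s,\qquad w(z)^Tv-1=\kappa\,\frac{s-\|z-m\|^2}{1+\|z\|^2}.$$

For some $R>0$ depending only on $\theta_1$, this map sends $\{\|m\|\le R,\ 0\le s\le2R^2\}$ diffeomorphically into $\mathcal V$. So (S-5) holds in the chart $z$, with a constant first term and $\varpi=\frac12(1+\|z\|^2)^{-2}$.

Take $\eta\le R/8$ and $\Phi$ from Lemma 3. Lemma S-4 gives a signed measure with bounded density on $\mathcal V$ whose loss is $\mathrm{const}+\Phi(z/\eta)$ on a neighborhood of $\{\|z\|\le3\eta\}$. Add a small multiple of it to $P^0$ and normalize. As in Section S-4, properties (a) and (b) of Lemma 2 hold, with $\mathcal K$ in place of $w(\mathcal Z)$.

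*Dynamics.* The density is bounded below on $\mathcal V$. For each $w\in\mathcal K$, the samples with $h>0$ contain an open set, on which $v\mapsto hJ^Tv$ is a submersion. By compactness, property (c) holds and $\mathbb E[h_t^2|\mathcal F_{t-1}]\ge c_2$ for some $c_2>0$.

The series $\sum\omega_t(h_t^2-\mathbb E[h_t^2|\mathcal F_{t-1}])$ converges a.s., so summation by parts gives $\liminf a_t\ge c_2$. Therefore (S-1) holds a.s. for all large $t$, with $\|b_{t-1}\|$ replaced by $\max\{\|b_{t-1}\|,c_2/2\}$. Hence $z_t/\eta$ is a stochastic descent of $\Phi$, and Lemma 3 completes the proof. ∎
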